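# Counting Memory Variables for History-Dependent Recursive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under behavioral axioms and a richness condition, history-dependent preferences in a finite-horizon Markov decision process have a coarsest recursive state (Haskell, 2026). That state is an abstract compact space, whereas a Bellman recursion is computed on real variables. Under the same assumptions, we ask how many continuously updated real variables are needed when any recursive state, coarsest or not, may be used. Let $d\ge1$ be the largest dimension of the coarsest state over the decision periods. For utilities that are $C^\infty$ in past consumption, the possible answers are exactly $1$ and $2$ if $d=1$, and exactly $d,\dots,2d+1$ if $d\ge2$. In our examples that require $2d+1$ variables, every continuous summary with $2d$ variables incurs a fixed utility error. In a variant, every policy based on $2d$ continuously updated variables incurs a fixed loss at some history. For $C^k$ utilities, the coarsest state has the least dimension among recursive states through period $2k$, but need not afterwards. We give the sharp bound on its dimension.

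## 1 Introduction

We consider finite-horizon Markov decision processes (MDPs) in which the preferences of the decision maker (DM) depend on past states and consumption. Haskell [8] constructs a canonical preference-augmented (PA) state for such problems and proves that every reachable recursive state refines it. The purpose is to keep the state dimension from growing with the horizon. This raises a question that coarseness does not settle: how many real memory variables does the recursion need?

The answer cannot be read from the canonical state space, because a state that remembers more can use fewer variables. If the canonical memory is an angle, it takes two continuous coordinates to store it. An unreduced angle, which also counts completed turns, takes one. A lower bound must therefore exclude every way of retaining irrelevant history.

We determine the possible numbers of variables for smooth preferences. Retaining irrelevant history improves the worst case when the canonical state has dimension one. It does not improve the worst case in any higher dimension.

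### 1.1 Contributions

Throughout, there are finitely many physical states, consumption lies in a compact interval, and the axioms and richness condition of [8] hold. As in [8], state updates and aggregators must be continuous but need not be smooth. Write $d$ for the largest dimension of the canonical state.

*Upper bound.* The Menger–Nöbeling theorem gives a recursion with $2d+1$ variables. If $d=1$, two variables suffice, even when the canonical state itself needs three (Proposition 4.1).

*Lower bound.* Our main result is that for every $d\ge2$, some $C^\infty$ preference needs $2d+1$ variables (Theorem 4.3). Every continuous summary with $2d$ variables pools two histories at which DM has opposite strict rankings, with a margin that does not depend on the summary. We then obtain the full list of possible counts for $C^\infty$ preferences (Theorem 4.4).

*Dimension of the canonical state.* For $C^k$ preferences, the canonical state has the least possible dimension in every period $t\le2k$. We give the sharp bound for later periods (Theorem 3.2). For $k=1$, the canonical state can have dimension $T-1$ in period $T$ although two variables support the entire recursion.

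*Dynamic programming.* For each $d\ge2$, we give a single unconstrained MDP in which every policy based on $2d$ continuously updated variables incurs a fixed loss at some history (Corollary 5.1).

### 1.2 Related Literature

Our results connect four areas: (i) minimal states; (ii) rank bounds on memory; (iii) embedding theory; and (iv) singular maps.

*Minimal states.* Bisimulation [6] and information states [20] compress a problem while preserving what is relevant for control. For a class of finite partially observed models, Zhang et al. [22] show that the coarsest quotient also gives the fewest memory symbols. Haskell [8] proves minimality under refinement, but does not count variables.

*Rank bounds on memory.* Under regularity conditions, rank determines the local dimension of sufficient statistics [1] and the dimension of minimal realizations on manifolds [11, 21]. Recent exact counts of continuous memory coordinates in particular models [16, 17] obtain their lower bounds from a Euclidean family of distinguishable inputs. In our setting, such a family can show only that $d$ variables are needed.

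*Embedding theory.* Van Kampen [12] found $d$-dimensional complexes that do not embed in $\mathbb R^{2d}$. This restricts coordinates on the canonical state, but not on its refinements (Remark 4.2). Products of triods give a known obstruction in $\mathbb R^{2d-1}$ (see [19]), which we use for counts up to $2d$. The idea that nearby copies of such a product in $\mathbb R^{2d}$ must meet is also known; compare [14, 18]. We prove a homological version for families of copies and combine it with the homological van Kampen theorem of Goaoc et al. [7]. Our argument for $d=1$ uses the classical monotone–light factorization. Related factorizations of rank-one Lipschitz maps through trees appear in [4].

*Singular maps.* Kaufman [13] constructed a $C^1$ map of rank at most one from a cube onto a square, and Bates [2] studied the sharp smoothness of such maps. The exponent in Theorem 3.2 comes from this static theory and from Federer's form of Sard's theorem [5]. We adapt Kaufman's construction so that it reads one consumption at a time and keeps a low-dimensional state in every period.

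### 1.3 Organization

Section 2 sets out the model and defines the number of memory variables. Section 3 studies the dimension of the canonical state, and Section 4 counts variables. Section 5 treats optimal policies, Section 6 gives examples, and Section 7 concludes. The appendices contain the background results and the proofs.

## 2 Preliminaries

Let $[T]=\{0,\dots,T\}$. We write $\dim$ for covering dimension and $|\cdot|$ for the $\ell^1$ norm.

### 2.1 Preferences

The physical state lies in $\mathcal S_0=\{\bar s_0\}$ initially, in a finite set $\mathcal S_t=\mathcal S$ for $1\le t\le T$, and in $\mathcal S_{T+1}=\{\star\}$ at the end. Consumption is normalized to lie in $\mathcal C=[0,1]$.

For $t\in[T]$, the space $\mathcal H_t$ of histories $(\bar s_0,c_0,\dots,c_{t-1},s_t)$ is a finite disjoint union of cubes $[0,1]^t$, one for each path of physical states. Terminal histories form $\mathcal H_{T+1}=\mathcal H_T\times\mathcal C$. We write $\iota_t(h,c,s)$ for the one-step extension of $h$.

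The plan spaces are $\mathcal F_T=\mathcal C$ and $\mathcal F_t=\mathcal C\times\mathcal F_{t+1}^{\mathcal S}$. A *utility system* $\mathbf U$ consists of continuous functions $U_t:\mathcal H_t\times\mathcal F_t\to\mathbb R$ for $t\in[T]$, together with the terminal utility $U_{T+1}(h,c)=U_T(h,c)$. For $t<T$, the *continuation vector* of $f=(c,f_+)$ at $h$ is
$$\tilde u(s)=U_{t+1}(\iota_t(h,c,s),f_+(s)),\qquad s\in\mathcal S .$$

**Definition 2.1 (Admissibility).** A utility system is *admissible* if the following hold for every $t<T$ and $h\in\mathcal H_t$.

(i) At fixed current consumption, $U_t(h,\cdot)$ is a nondecreasing function of the continuation vector.

(ii) If two plans have the same continuation vector, the one with higher current consumption is strictly better.

(iii) Two continuation vectors are ranked in the same way at all consumption levels at which both are attainable.

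(iv) These rankings are represented by a function $M_t^0(h,\tilde u)$ on attainable vectors that is jointly continuous, nondecreasing in $\tilde u$, and between $\min_s\tilde u(s)$ and $\max_s\tilde u(s)$. The constant vector with value $M^0_t(h,\tilde u)$ is attainable at every consumption level at which $\tilde u$ is.

These are dynamic consistency, compensated monotonicity, weak separability, and certainty-equivalent richness from [8]. The other axioms of [8] hold automatically for the preference represented by a utility system.

We say that $\mathbf U$ is $C^k$ if, for all $t\in[T]$ and $f\in\mathcal F_t$, the restriction of $U_t(\cdot,f)$ to each cube extends to a $C^k$ function on a neighborhood of that cube.

### 2.2 Recursive Factorizations

**Definition 2.2 (Recursive factorization).** A *recursive factorization* of $\mathbf U$ consists of compact metrizable spaces $\mathcal X'_t$ and the following continuous maps.

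(i) Summaries $\sigma'_t:\mathcal H_t\to\mathcal X'_t$, and readouts $\mathcal X'_t\to\mathcal S_t$ that recover the current physical state.

(ii) Transitions $\Gamma'_t(x,c,s)\in\mathcal X'_{t+1}$ with readout $s$, such that $\sigma'_{t+1}(\iota_t(h,c,s))=\Gamma'_t(\sigma'_t(h),c,s)$.

(iii) A terminal utility $U'_{T+1}$, time aggregators $W'_t(x,c,v)$ nondecreasing in $v$, and risk aggregators $M'_t(x,\tilde u)$ that are nondecreasing in $\tilde u$ and map constant vectors to their value.

These data generate $U'_T(x,c)=U'_{T+1}(\Gamma'_T(x,c,\star))$ and
$$U'_t(x,(c,f_+))=W'_t\Big(x,c,M'_t\big(x,\;(U'_{t+1}(\Gamma'_t(x,c,s),f_+(s)))_{s\in\mathcal S}\big)\Big).$$
We require $U'_t(\sigma'_t(h),f)=U_t(h,f)$ for all $t\in[T]$.

A *period-$t$ test* is a function $h\mapsto U_j(h^+,f)$ on $\mathcal H_t$. Here $t\le j\le T$, the plan $f$ is fixed, and $h^+$ extends $h$ to period $j$ by a fixed sequence of consumptions and states.

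Write $h\odot_th'$ if $h$ and $h'$ have the same current physical state and agree on all tests. Terminal histories are equivalent if they have the same utility. This is [8, Definition 4.6] with its recursion unwound. The *canonical state space* is $\mathcal X_t=\mathcal H_t/\odot_t$, with projection $\sigma_t$.

**Theorem 2.3** ([8, Theorem 4.12 and Proposition 4.15]). *If $\mathbf U$ is admissible, the maps $\sigma_t$ are the summaries of a recursive factorization. In every recursive factorization, $\sigma'_t(h)=\sigma'_t(h')$ implies $h\odot_th'$.*

### 2.3 Memory Variables

**Definition 2.4 (Variables and dimension).** A recursive factorization *has $n$ variables* if $\mathcal X'_t\subseteq\mathcal S_t\times\mathbb R^n$ for every $t$, with the first coordinate as readout. Let $n(\mathbf U)$ be the least such $n\ge1$, and let $d(\mathbf U)=\max_{t\in[T]}\dim\mathcal X_t$.

The next lemma reduces the construction of a factorization to the construction of its summaries.

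**Lemma 2.5 (Lifting).** *Let $\mathbf U$ be admissible. For $t\in[T]$, let $\mu_t:\mathcal H_t\to Z_t$ be a continuous surjection onto a compact metrizable space. Suppose that $\mu_t(h)=\mu_t(h')$ implies both*

*(a) $h\odot_th'$; and*

*(b) $\mu_{t+1}(\iota_t(h,c,s))=\mu_{t+1}(\iota_t(h',c,s))$ for all $c$ and $s$, when $t<T$.*

*Then the maps $\mu_t$, together with $\sigma_{T+1}$, are the summaries of a recursive factorization. If every $Z_t$ embeds in $\mathbb R^n$, where $n\ge1$, then $n(\mathbf U)\le n$.*

### 2.4 Additive Models

All our examples are expected-utility models. Fix any transition kernels $q_t$. A continuous terminal utility $V$ generates the *additive model*
$$U_T=V,\qquad U_t(h,f)=c+\sum_{s\in\mathcal S}q_t(s\mid s_t)\tilde u(s).$$

Given a continuous map $\Theta:[0,1]^T\to[0,1]^N$, choose smooth functions $\psi_0,\dots,\psi_N$ on $\mathcal C$ with disjoint supports and range $[0,1]$. Let $\mathbf U^\Theta$ be the additive model with
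$$V(h_T,c_T)=\psi_0(c_T)+\sum_{i=1}^N\Theta_i(c_0,\dots,c_{T-1})\,\psi_i(c_T).$$
Thus $\Theta$ describes how past consumption shapes terminal tastes.

**Lemma 2.6 (Additive models).** *(i) An additive model is admissible if the range of $V(h_T,\cdot)$ does not depend on $h_T$.*

*(ii) The system $\mathbf U^\Theta$ is admissible, and it is $C^k$ whenever $\Theta$ is. Two period-$t$ histories, $t\in[T]$, with past consumption vectors $\mathbf c$ and $\mathbf c'$ are equivalent exactly when they have the same current physical state and $\Theta(\mathbf c,\cdot)=\Theta(\mathbf c',\cdot)$. In particular, $\mathcal X_T\cong\mathcal S\times\Theta([0,1]^T)$.*

## 3 Dimension of the Canonical State

### 3.1 Rank

Suppose $\mathbf U$ is $C^1$. Let $r_t$ be the largest dimension, over all period-$t$ histories, of the span of the gradients of the tests with respect to past consumption. For integers $1\le m\le t$ and $k\ge1$, define
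$$\Delta(t,m,k)=\max\Big\{m,\;m-2+\Big\lceil\frac{t-m+1}{k}\Big\rceil\Big\}.$$
The following lemma applies Federer's form of Sard's theorem to the tests.

**Lemma 3.1 (Rank and dimension).** *Let $\mathbf U$ be admissible and $C^k$, with $k\ge1$, and let $t\in[T]$.*

*(i) Let $\mu$ be a continuous map from $\mathcal H_t$ to a compact metrizable space $Z$. If $\mu(h)=\mu(h')$ implies $h\odot_th'$, then $r_t\le\dim Z$.*

*(ii) If $1\le m\le t$ and $r_t\le m$, then $\dim\mathcal X_t\le\Delta(t,m,k)$. If $r_t=0$, then $\mathcal X_t$ is finite.*

*(iii) If $t\le2k$, then $\dim\mathcal X_t=r_t$. In particular, this holds in every period when $\mathbf U$ is $C^\infty$.*

### 3.2 Main Result

**Theorem 3.2 (Coarseness and dimension).** *Let $k\ge1$ be an integer.*

*(i) Let $\mathbf U$ be admissible and $C^k$, take any recursive factorization, and let $t\in[T]$. If $t\le2k$, then $\dim\mathcal X_t\le\dim\mathcal X'_t$. More generally, if $1\le m\le t$ and $\dim\mathcal X'_t\le m$, then $\dim\mathcal X_t\le\Delta(t,m,k)$.*

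*(ii) For all $1\le m\le T$, there is an admissible $C^k$ utility system with $\dim\mathcal X_T=\Delta(T,m,k)$ that has a recursive factorization of dimension at most $m$ in every period.*

Since $\Delta(2k+1,1,k)=2$, the threshold $2k$ cannot be improved. Beyond it, discarding irrelevant history can increase the dimension of the state.

## 4 Number of Memory Variables

### 4.1 Upper Bound

Set $\bar n(1)=2$, and set $\bar n(d)=2d+1$ for $d\ge2$.

**Proposition 4.1 (Upper bound).** *Let $\mathbf U$ be admissible and $m\ge1$. If some recursive factorization has $\dim\mathcal X'_t\le m$ for all $t\in[T]$, then $n(\mathbf U)\le\bar n(m)$.*

No smoothness is needed here. The proposition applies to the canonical factorization. It also shows that two variables suffice in Theorem 3.2(ii) when $m=1$, although $\dim\mathcal X_T=\lceil T/k\rceil-1$ for $T>2k$.

**Remark 4.2 (Why non-embeddability is not enough).** Suppose $\dim\mathcal X_T=d\ge1$, and $\mathcal X_T$ contains a van Kampen complex $K$ of dimension $d$. If we could choose a history continuously for each point of $K$, every factorization would contain a copy of $K$. No such choice exists. The complex contains a $d$-sphere, and $\mathcal X_T$ retracts onto that sphere by Theorem A.1(iii). A continuous choice of histories would then factor the identity of the sphere through a cube.

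### 4.2 Construction

We rescale each past consumption to an *input* in $J=[-1,1]$. The *triod* is
$$Y=\{y\in[0,1]^3:\text{at most one coordinate of $y$ is nonzero}\},$$
with tips $e_1,e_2,e_3$. Let $\omega(x)=\exp(1-1/x)$ for $x>0$, and let $\omega(x)=0$ otherwise. Define the smooth map $\pi:J^2\to Y$ by
$$\pi(p,q)=\big(\omega(-p),\;\omega(p)\omega(q),\;\omega(p)\omega(-q)\big).$$
Note that $\pi(-1,q)=e_1$ for every $q$.

Fix $d\ge2$, and let
$$L=\{x\in Y^d:|x|=1\},\qquad K=\{x\in Y^{d+1}:|x|=1\}.$$
These simplicial complexes are the joins of $d$ and $d+1$ three-point sets, respectively. The complex $K$ is the union of three cones over $L$, with apexes $o_j=(0,e_j)$. The complex $L$ is connected because $d\ge2$.

We divide $4d+1$ inputs into two blocks.

*First block.* The first $2d+1$ inputs are $u=(u^1,\dots,u^d,q)$, with $u^i\in J^2$. Set
$$x=(\pi(u^1),\dots,\pi(u^d)),\qquad y=\pi\big(1-2\omega(1-|x|),\,q\big).$$
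For $j=1,2,3$, set $\zeta_j=1-\omega(1-2y_j)$ and $\gamma_j=\omega(2y_j-1)$. Then $\zeta\in Y$, and we define
$$\kappa=\Big((1-|\zeta|)\frac{x}{|x|},\;\zeta\Big)\in K .$$
When $|x|$ is small, $y_1>1/2$ and $\zeta=e_1$. Hence $\kappa$ extends smoothly to $x=0$ with value $o_1$. If $\gamma_j>0$, then $\kappa=o_j$ and the other two coordinates of $\gamma$ vanish.

*Second block.* The remaining $2d$ inputs are $v=(v^0,v^1,\dots,v^{d-1},q')$, with $v^0,q'\in J$ and $v^i\in J^2$ for $i\ge1$. Set
$$\lambda_j=\gamma_j\frac{1+v^0}{2},\qquad z_j=\big(\lambda_j\pi(v^1),\dots,\lambda_j\pi(v^{d-1}),\;\pi(2\lambda_j-1,q')\big)\in Y^d .$$
If $\lambda_j=0$, then $z_j=(0,\dots,0,e_1)$. Finally, let
$$\Theta=(\kappa,z_1,z_2,z_3)\in[0,1]^N,\qquad N=12d+3. \tag{1}$$
All the vectors whose norms appear above are nonnegative, so the norms are coordinate sums and $\Theta$ is $C^\infty$.

### 4.3 Main Result

**Theorem 4.3 (Robust lower bound).** *Let $d\ge2$ and $T=4d+1$, and let $\Theta$ be given by (1). Then $\mathbf U^\Theta$ is admissible and $C^\infty$, and $d(\mathbf U^\Theta)=d$.*

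*For every continuous $g:\mathcal H_T\to\mathbb R^{2d}$, there are histories $h,h'$ with the same physical states and $g(h)=g(h')$, and consumption levels $c,c'$, such that*
$$U_T(h,c)-\frac1{8N}\;\ge\;U_T(h,c')\;=\;U_T(h',c')\;\ge\;U_T(h',c)+\frac1{8N}.$$

Thus any utility computed from $g$, the physical state and consumption has an error of at least $1/(8N)$ somewhere. The ranking of $c$ and $c'$ is also reversed between the two histories. The obstruction therefore depends on neither the utility scale nor comparisons across histories.

The proof runs as follows. The first block reaches all of $K$, but the histories that lead to an apex $o_j$ contain a whole copy of $L$. A finer state could remember the position in $L$, which would open $K$ at that apex. The second block attaches a product of $d$ triods there. In $\mathbb R^{2d}$, this product forces every cycle of $L$ to bound near the image of the histories with $\kappa=o_j$. The three openings can then be closed with chains, contradicting the homological van Kampen theorem.

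**Theorem 4.4 (Possible counts).** *Fix a nonempty finite set $\mathcal S$ and integers $d,n\ge1$. There is an admissible $C^\infty$ utility system, on some finite horizon, with $d(\mathbf U)=d$ and $n(\mathbf U)=n$ if and only if*
$$d\le n\le\bar n(d).$$
*One can take $T=n$ when $n\le2d$, and $T=4d+1$ when $n=2d+1$.*

## 5 Dynamic Programming

An optimal policy may require less information than the evaluation of all plans. The worst-case count is nevertheless the same.

An *$n$-variable policy* starts from a fixed memory $m_0\in\mathbb R^n$ and updates it continuously by $m_{t+1}=\Gamma_t(s_t,m_t,c_t,s_{t+1})$. It chooses consumption by an arbitrary function of $(t,s_t,m_t)$. As in [8], an optimal policy must be optimal at every history.

**Corollary 5.1 (Policy loss).** *Let $d\ge2$ and $N=12d+3$. There is an MDP with $N$ physical states, horizon $T=4d+2$, unconstrained consumption in $\mathcal C$, and an admissible $C^\infty$ utility system with $d(\mathbf U)=d$, such that:*

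*(i) Some $(2d+1)$-variable policy is optimal.*

*(ii) Every $2d$-variable policy falls short of the optimal value by at least $1-\cos(\pi/(8N))$ at some period-$T$ history.*

## 6 Examples

Each example below is a system $\mathbf U^\Theta$ with $d(\mathbf U)=1$.

**Example 6.1 (Habit stock).** Let $\Theta$ be the final value of the stock $m_{t+1}=(m_t+c_t)/2$, with $m_0=0$. The stock is the canonical memory, and $n(\mathbf U)=1$.

**Example 6.2 (Conditional memory).** Let $T=2$, and let $\Theta$ be the triod map of Section 4.2. After low initial consumption, the second consumption leaves no trace. After high initial consumption, it determines which of two tastes develops. The canonical memory in period $2$ is a triod. The proof of Theorem 4.4 gives $n(\mathbf U)=2$.

**Example 6.3 (Useful redundancy).** Let $T=1$, and let $\Theta$ traverse every edge of a straight-line copy of $K_{3,3}$ in $[0,1]^3$. We make $\Theta$ smooth by letting all its derivatives vanish at the vertices. The canonical memory is nonplanar and needs three coordinates. Storing $c_0$ instead gives $n(\mathbf U)=1$.

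## 7 Conclusion

For admissible $C^\infty$ preferences, the canonical state has the least possible dimension, but that dimension $d$ does not determine the number of memory variables. Every count from $d$ to $2d+1$ occurs when $d\ge2$, and only $1$ and $2$ occur when $d=1$. With finite smoothness and a long horizon, the canonical state can also fail to minimize dimension.

We have not determined the shortest horizon at which $2d+1$ variables can be needed for $d\ge2$. It lies between $2d+1$ and $4d+1$, because the full history embeds in $\mathbb R^T$. We also leave open the corresponding counts when the factorization itself must be Lipschitz or smooth.

## Appendix A. Mathematical Background

We use the subspace, finite closed sum, and product theorems for dimension without comment. All chains, homology and cohomology have coefficients in $\mathbb Z_2$.

**Theorem A.1 (Dimension theory [3, 10]).** *Let $X$ and $Z$ be compact metric spaces.*

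*(i) If $\dim X\le m$, then $X$ embeds in $\mathbb R^{2m+1}$.*

*(ii) If a continuous map $X\to Z$ has totally disconnected fibers, then $\dim X\le\dim Z$.*

*(iii) If $\dim X\le m$, every continuous map from a closed subset of $X$ to $S^m$ extends to $X$.*

*(iv) Suppose that for every $\varepsilon>0$, some continuous map from $X$ to a compact metric space of dimension at most $m$ has fibers of diameter at most $\varepsilon$. Then $\dim X\le m$.*

*(v) If $X$ has zero $(m+1)$-dimensional Hausdorff measure, then $\dim X\le m$.*

**Theorem A.2 (Continua [15]).** *(i) A continuous map $\sigma$ between compact metric spaces factors as $\theta\circ\mu$, where $\mu$ is a continuous surjection onto a compact metrizable space, the fibers of $\mu$ are the components of the fibers of $\sigma$, and $\theta$ is continuous with totally disconnected fibers.*

*(ii) A metrizable continuous image of a cube is a locally connected continuum. If it contains no simple closed curve, it embeds in the plane.*

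**Theorem A.3 (Federer [5, 3.4.3]).** *Let $\Phi$ be a $C^k$ map from an open subset of $\mathbb R^t$ to a Euclidean space, and let $0\le\nu<t$ be an integer. The image of $\{\operatorname{rank}D\Phi\le\nu\}$ has zero Hausdorff measure of dimension $\nu+(t-\nu)/k$.*

**Theorem A.4 (Borsuk; see [9, Section 2.B]).** *For $n\ge2$, a continuous odd map $S^{n-1}\to S^{n-1}$ has odd degree. Every continuous map $S^{n-1}\to\mathbb R^{n-1}$ identifies a pair of antipodal points.*

**Theorem A.5 (Homological van Kampen theorem).** *Let $K$ be the join of $d+1$ three-point sets. No chain map from the simplicial chains of $K$ to the singular chains of $\mathbb R^{2d}$ both sends each vertex to an odd number of points and sends disjoint simplices to chains with disjoint supports.*

This is [7, Proposition 12], which applies to every finite complex whose mod $2$ van Kampen obstruction in degree $2d$ is nonzero. For $K$, nonvanishing is classical [12] and can be checked as follows. The unordered pairs of disjoint $d$-simplices form a mod $2$ cycle. Place the vertices on the moment curve in $\mathbb R^{2d}$, one triple after another. Two disjoint $d$-simplices cross exactly when their vertices alternate. This happens for $3^{d+1}$ pairs, an odd number.

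## Appendix B. Proofs for Section 2 (Preliminaries)

### B.1 Proof of Lemma 2.5

Put $\mu_{T+1}=\sigma_{T+1}$ and $Z_{T+1}=\mathcal X_{T+1}$. A continuous surjection between compact Hausdorff spaces is a quotient map. By (a), there are continuous maps $\theta_t:Z_t\to\mathcal X_t$ with $\theta_t\circ\mu_t=\sigma_t$.

Define $\Gamma'_t(\mu_t(h),c,s)=\mu_{t+1}(\iota_t(h,c,s))$. This is well defined by (b) for $t<T$, and by (a) for $t=T$. It is continuous because $\mu_t\times\mathrm{id}\times\mathrm{id}$ is a quotient map. The maps $\theta_t$ carry these transitions to the canonical ones.

Compose the canonical readouts, aggregators and terminal utility of Theorem 2.3 with the maps $\theta_t$. By backward induction, the utility generated at $z$ equals the canonical utility at $\theta_t(z)$. We therefore have a recursive factorization.

The terminal utility embeds $Z_{T+1}$ in $\mathbb R$. If the other spaces $Z_t$ embed in $\mathbb R^n$, pairing each embedding with the readout gives a factorization with $n$ variables. ∎

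### B.2 Proof of Lemma 2.6

*Step 1: Admissibility.* Let $[a,b]$ be the common range of $V(h_T,\cdot)$. By backward induction, $U_t(h,\cdot)$ has range $[a,b+T-t]$ at every history. The attainable continuation vectors at every $(h,c)$ thus form the cube $[a,b+T-t-1]^{\mathcal S}$. Conditions (i)–(iii) of Definition 2.1 follow from the additive form. Condition (iv) holds with $M_t^0$ equal to the expectation.

*Step 2: The system $\mathbf U^\Theta$.* The common range is $[0,1]$, so Step 1 applies. Given the current physical state, each test is a fixed affine combination of finitely many values $\Theta_i(\mathbf c,\mathbf c^+)$, with fixed future consumption vectors $\mathbf c^+$. This proves smoothness and the sufficiency of the stated condition for equivalence. Conversely, each $\Theta_i(\mathbf c,\mathbf c^+)$ is a test, obtained by taking $c_T$ with $\psi_i(c_T)=1$. ∎

## Appendix C. Proofs for Section 3 (Dimension)

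### C.1 Proof of Lemma 3.1

*Step 1: Lower bound.* Suppose $r_t\ge1$. By continuity, some $r_t$ tests have independent gradients at an interior point of a cube. By the inverse function theorem, they are jointly injective on a small closed $r_t$-dimensional disk through that point. The map $\mu$ is then injective on this disk, which proves (i).

*Step 2: Finitely many tests.* Suppose $r_t\le m$, and put $\Delta=\Delta(t,m,k)$. Let $\Phi$ be a finite vector of tests. Decompose each cube into its relatively open faces. We show that the image of each face has zero $(\Delta+1)$-dimensional Hausdorff measure.

This is clear for a face of dimension $t'\le m$. If $t'>m$, the restriction of $\Phi$ to the face has rank at most $m$. The set where its rank equals $m$ is open. By the constant rank theorem, the image of this set lies in countably many $m$-dimensional $C^1$ submanifolds. By Theorem A.3, the image of the rest of the face is null in dimension
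$$m-1+\frac{t'-m+1}{k}\le\Delta+1 .$$
Theorem A.1(v) now gives $\dim\Phi(\mathcal H_t)\le\Delta$.

*Step 3: All tests.* The tests and the physical state separate the points of $\mathcal X_t$. Fix a metric on $\mathcal X_t$ and $\varepsilon>0$. By compactness, the physical state and finitely many tests separate all pairs at distance at least $\varepsilon$. Step 2 and Theorem A.1(iv) give $\dim\mathcal X_t\le\Delta$. If $r_t=0$, all tests are constant on each cube, so $\mathcal X_t$ is finite. This proves (ii).

*Step 4: Equality.* If $t\le2k$, then $\Delta(t,m,k)=m$ for every $1\le m\le t$. Apply (i) with $\mu=\sigma_t$, and apply (ii) with $m=r_t$ when $r_t\ge1$. ∎

### C.2 Proof of Theorem 3.2

Part (i) follows from Lemma 3.1, since $r_t\le\dim\mathcal X'_t$ by Theorem 2.3.

For (ii), put $\tau=T-m+1$ and $p=\lceil\tau/k\rceil-1$. Then $pk<\tau$ and $\Delta(T,m,k)=\max\{m,m-1+p\}$. If $p\le1$, take $\mathbf U^\Theta$ with $\Theta=(c_0,\dots,c_{m-1})$. Assume from now on that $p\ge2$.

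*Step 1: Nested cutoffs.* Choose an integer $b>3^k$, and set $B=b^p$. For $a\in\{0,\dots,B-1\}$, let $A_a$ be the increasing affine map that sends $[0,1]$ onto the middle third of $[a/B,(a+1)/B]$. Choose a smooth function $\chi_a:\mathbb R\to[0,1]$ that equals $1$ on this middle third and has support in $(a/B,(a+1)/B)$. For a word $w=a_1\cdots a_\ell$, set
$$\chi_w=\chi_{a_\ell}\circ(A_{a_1}\circ\dots\circ A_{a_{\ell-1}})^{-1}.$$
Distinct words of equal length give disjoint supports. If $\chi_w(x)>0$, then $\chi_{w'}(x)=1$ for each nonempty proper prefix $w'$ of $w$.

For a tuple $\mathbf w=(w_1,\dots,w_j)$ of words of common length $\ell$, put $\chi_{\mathbf w}(x_1,\dots,x_j)=\prod_i\chi_{w_i}(x_i)$. We call $\ell$ its level. The support and prefix properties hold for tuples as well.

*Step 2: A surjection.* Choose a bijection from $\{0,\dots,B-1\}^\tau$ to $\{0,\dots,b^\tau-1\}^p$. Both sets have $b^{p\tau}$ elements. For a $\tau$-tuple $\mathbf w$, let $\delta(\mathbf w)$ be the image of its tuple of last letters. Define
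$$\Psi(x)=\sum_{\ell\ge1}b^{-\tau\ell}\sum_{\mathbf w\text{ of level }\ell}\delta(\mathbf w)\chi_{\mathbf w}(x)\in[0,1]^p .$$
By disjointness of supports, the level-$\ell$ term has $C^k$ norm $O\big((b^{-\tau}(3B)^k)^\ell\big)$. Since $b^{-\tau}(3B)^k\le3^k/b<1$, the map $\Psi$ is $C^k$.

The base-$b^\tau$ digits of any point of $[0,1]^p$ determine $\tau$ infinite words through the bijection. Each word determines a point of $[0,1]$ at which the cutoffs of all its prefixes equal $1$. Hence $\Psi([0,1]^\tau)=[0,1]^p$.

Set $\Theta=(c_0,\dots,c_{m-2},\Psi(c_{m-1},\dots,c_{T-1}))$. By Lemma 2.6, $\mathbf U^\Theta$ is admissible and $C^k$, and $\dim\mathcal X_T=m-1+p$.

*Step 3: A low-dimensional recursion.* For $1\le j\le\tau$, define the continuous map
$$\nu_j(x_1,\dots,x_j)=\big(2^{-\operatorname{level}(\mathbf w)}\chi_{\mathbf w}(x_1,\dots,x_j)\big)_{\mathbf w}\in\ell^1,$$
where $\mathbf w$ ranges over $j$-tuples. Truncate this vector after level $\ell$. Its nonzero entries are then indexed by the prefixes of a single tuple, and all their cutoffs except possibly the last equal $1$. The truncated image therefore lies in a finite union of segments. On the image of $\nu_j$, the fibers of the truncation have diameter at most $2^{1-\ell}$. By Theorem A.1(iv), that image has dimension at most one.

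The pair $(\nu_j,x_{j+1})$ determines $\nu_{j+1}$, and $\nu_\tau$ determines $\Psi$. Let $\mu_t$ record the current physical state, those of the first $m-1$ consumptions that have occurred, and, if $t\ge m$, the value of $\nu_{t-m+1}$ on the remaining past consumptions. These summaries satisfy Lemma 2.5, and their images have dimension at most $m$. The terminal space has dimension at most one. ∎

## Appendix D. Proofs for Section 4 (Memory Variables)

### D.1 Proof of Proposition 4.1

Restrict each $\mathcal X'_t$ to $\sigma'_t(\mathcal H_t)$. Theorem A.1(i) and Lemma 2.5 give $n(\mathbf U)\le2m+1$. It remains to treat $m=1$.

*Step 1: Split the fibers.* Factor $\sigma'_t=\theta_t\circ\mu_t$ as in Theorem A.2(i), with middle space $Z_t$. By Theorem A.1(ii), $\dim Z_t\le1$. Condition (a) of Lemma 2.5 holds by Theorem 2.3. If $A$ is a fiber of $\mu_t$, then $\iota_t(A,c,s)$ is connected and lies in one fiber of $\sigma'_{t+1}$. It therefore lies in one fiber of $\mu_{t+1}$, which gives (b).

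*Step 2: Exclude closed curves.* The fibers of $\mu_t$ are connected, so $Z_t$ is the disjoint union of the images of the cubes in $\mathcal H_t$. Suppose one such image $Z$ contains a simple closed curve. By Theorem A.1(iii), a homeomorphism from that curve to $S^1$ extends to a map $r:Z\to S^1$.

On the cube, $r\circ\mu_t$ lifts to a continuous real-valued function. On each fiber of $\mu_t$, the lift takes values in a discrete set and is therefore constant. Hence $r$ itself lifts to $\mathbb R$. This is impossible, because $r$ is a homeomorphism on the curve.

By Theorem A.2(ii), each $Z_t$ embeds in the plane. Lemma 2.5 completes the proof. ∎

### D.2 Proof of Theorem 4.3

We begin with the lemma that closes the openings in $K$.

**Lemma D.1 (Forced forgetting).** *Let $L$ be a connected compact polyhedron. Let $D=-D$ be a convex body of dimension $n\ge2$, and let $O\subseteq\mathbb R^n$ be open. Suppose $G:L\times D\to O$ is continuous and*
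$$G(l,w)\ne G(l',-w)\qquad\text{for all }l,l'\in L\text{ and }w\in\partial D .$$
*Then $G(\cdot,0):L\to O$ induces zero on reduced homology.*

*Proof.* Write $E=L\times D$. Fix $l_0\in L$, and put $G'(l,w)=G(l_0,-w)$. Let $A\subseteq E$ be the set where $G\ne G'$. Let $A'\subseteq E$ be the set where the segment from $G$ to $G'$ lies in $O$. These sets are open, they cover $E$, and $A\supseteq L\times\partial D$.

Let $\eta\in H^n(E,L\times\partial D)$ be the pullback under $G-G'$ of the generator of $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$. This class comes from $H^n(E,A)$. On $\{l_0\}\times D$, the map $G-G'$ is odd, so the restriction of $\eta$ is nonzero by Theorem A.4. Since $L$ is connected, the Künneth formula gives $\eta=1\times[D]$, where $[D]$ generates $H^n(D,\partial D)$.

Now let $a\in H^i(O)$ with $i\ge1$. The map $G'$ factors through $D$, and $G$ is homotopic to $G'$ on $A'$. Thus $G^*a$ vanishes on $A'$ and comes from $H^i(E,A')$. The product $G^*a\smile\eta$ therefore comes from $H^{i+n}(E,A\cup A')=0$.

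On the other hand, $G^*a=a_0\times1$, where $a_0=G(\cdot,0)^*a$. The product equals $a_0\times[D]$, so the Künneth formula forces $a_0=0$.

By duality over a field, $G(\cdot,0)$ is zero on homology in all positive degrees. The reduced homology of $L$ vanishes in degree zero. ∎

We also need two facts about the triod.

First, $\pi$ maps the union of the segments from $(0,0)$ to $(-1,0)$, $(1,1)$ and $(1,-1)$ homeomorphically onto $Y$. Denote the inverse by $\xi=(\xi_1,\xi_2)$. Since $\omega(1/2)>1/4$,
$$|y|\le1/4\quad\Longrightarrow\quad\xi_1(y)\ge-1/2. \tag{2}$$

Second, let $P$ be the hexagon $\{w\in\mathbb R^3:\sum_iw_i=0,\ \max_iw_i-\min_iw_i\le1/4\}$. Define $\alpha:P\to\frac14Y$ by
$$\alpha(w)_i=\max\{0,\;w_i-\max_{j\ne i}w_j\}.$$
The vectors $\alpha(w)$ and $\alpha(-w)$ have disjoint supports. Their norms are the two gaps between the ordered coordinates of $w$. Hence
$$|\alpha(w)-\alpha(-w)|=1/4\qquad\text{for }w\in\partial P. \tag{3}$$

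We now prove the theorem. Admissibility and smoothness follow from Lemma 2.6.

*Step 1: Dimension.* For each $t$, we give a continuous record of the first $t$ inputs that determines $\Theta$ as a function of the remaining inputs.

- For $t\le2d$, record $\pi(u^i)$ for each completed pair, and the first input of an incomplete pair. The record lies in a product of at most $d$ graphs.
- For $t=2d+1$, record $(\kappa,\gamma)$. The record lies in $K$ with three segments attached.
- For $2d+2\le t\le4d$, let $b$ be the analogous record of the part of $(v^1,\dots,v^{d-1})$ read so far. It lies in a polyhedron of dimension at most $d-1$. Record $\kappa$ and the three pairs $(\lambda_j,\lambda_jb)$. This suffices because $z_j$ is constant when $\lambda_j=0$. The record lies in $K$ with three cones of dimension at most $d$ attached.
- For $t=4d+1$, record $\Theta$. It lies in $K$ with three copies of $Y^d$ attached.

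Adjoining the current physical state and applying Lemma 3.1(i) and (iii) gives $\dim\mathcal X_t\le d$ for all $t\in[T]$. Step 2 shows that the image of $\Theta$ contains a copy of $\frac14Y^d$. Thus $d(\mathbf U^\Theta)=d$.

*Step 2: Families of inputs.* For $y\in Y$, let $\rho\in[0,1]$ be the unique solution of $1-2\omega(1-\rho)=\xi_1(y)$. It depends continuously on $y$. For $l=(l^1,\dots,l^d)\in L$, define
$$u(l,y)=\big(\xi(\rho l^1),\dots,\xi(\rho l^d),\,\xi_2(y)\big).$$
On this input, the first block produces $x=\rho l$ and the prescribed value of $y$. Therefore
$$\kappa(u(l,y))=\big((1-|\zeta(y)|)\,l,\;\zeta(y)\big). \tag{4}$$
This also holds when $\rho=0$, since then $y=e_1$. At $y=e_j$, we have $\kappa=o_j$ and $\gamma_j=1$.

Given $z=(z^1,\dots,z^d)\in\frac14Y^d$, choose the second-block inputs
$$(v^0,q')=\xi(z^d),\qquad v^i=\xi(z^i/\lambda)\quad(1\le i<d),\qquad\text{where }\lambda=\frac{1+v^0}{2}.$$
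By (2), $\lambda\ge1/4$, so these inputs are well defined and continuous in $z$. They give $z_j=z$ whenever $\gamma_j=1$.

Let $D=P^d$, a symmetric convex body of dimension $2d$. For $w\in D$, write $v(w)$ for the inputs just chosen for $z=(\alpha(w^1),\dots,\alpha(w^d))$.

*Step 3: A separation hypothesis.* Fix a path of physical states, and regard $g$ as a function on $J^{4d+1}$. We claim that there are inputs $\mathbf c,\mathbf c'$ with
$$g(\mathbf c)=g(\mathbf c')\qquad\text{and}\qquad|\Theta(\mathbf c)-\Theta(\mathbf c')|\ge1/4. \tag{5}$$
Suppose there are none.

For each closed simplex $F$ of $K$, let $E_F=g(\{\mathbf c:\kappa(\mathbf c)\in F\})$. Points of disjoint simplices of $K$ are at $\ell^1$ distance $2$. Disjoint simplices therefore give disjoint compact sets $E_F$. Choose $\varepsilon>0$ so that the open $\varepsilon$-neighborhoods $O_F$ of these sets are still disjoint for disjoint simplices. Note that $F\subseteq F'$ implies $O_F\subseteq O_{F'}$.

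Define $G:L\times Y\to\mathbb R^{2d}$ by $G(l,y)=g(u(l,y),v(0))$. For a simplex $F$ of $L$, write $F*o_j$ for its cone with apex $o_j$. By (4),
$$G(F\times\{0\})\subseteq O_F,\qquad G(F\times[0,e_j])\subseteq O_{F*o_j}. \tag{6}$$

*Step 4: Forced forgetting.* For $j=1,2,3$, set $G_j(l,w)=g(u(l,e_j),v(w))$. This map takes values in $O_{o_j}$.

Let $w\in\partial D$. By (3), the inputs associated with $(l,w)$ and $(l',-w)$ have $z_j$-coordinates at distance at least $1/4$. Our hypothesis gives $G_j(l,w)\ne G_j(l',-w)$. Since $L$ is connected, Lemma D.1 shows that
$$G(\cdot,e_j)=G_j(\cdot,0):L\to O_{o_j}$$
induces zero on reduced homology.

*Step 5: A forbidden chain map.* Order the vertices of $L$, so that simplicial chains can be regarded as singular chains. Use augmented chain complexes, with the empty simplex $\emptyset$ in degree $-1$.

Let $\phi_0$ and $\phi_j$ be the chain maps induced by $G(\cdot,0)$ and $G(\cdot,e_j)$. The homotopy along $[0,e_j]$ gives a prism operator $R_j$ with
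$$\partial R_j+R_j\partial=\phi_0+\phi_j,\qquad R_j\emptyset=0 .$$
By (6), $R_jF$ is supported in $O_{F*o_j}$.

Over a field, a chain map that vanishes on homology is null-homotopic. By Step 4, there is therefore an operator $Q_j$, with values in the chains of $O_{o_j}$, such that
$$\partial Q_j+Q_j\partial=\phi_j .$$
In degree $-1$, this identity says that $Q_j\emptyset$ consists of an odd number of points.

For $F$ empty or a simplex of $L$, define
$$\Lambda(F)=\phi_0F,\qquad\Lambda(F*o_j)=R_jF+Q_jF .$$
This defines $\Lambda$ on every simplex of $K$. It is a chain map, because
$$\partial\Lambda(F*o_j)=\phi_0F+(R_j+Q_j)\partial F=\Lambda\big(\partial(F*o_j)\big).$$
It sends each vertex to an odd number of points. For every simplex $F'$ of $K$, the chain $\Lambda(F')$ is supported in $O_{F'}$. Disjoint simplices thus have images with disjoint supports. This contradicts Theorem A.5 and proves (5).

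*Step 6: Reversed rankings.* Let $h,h'$ be the histories given by (5). After exchanging them if necessary, some index $i$ satisfies $\Theta_i(\mathbf c)-\Theta_i(\mathbf c')\ge1/(4N)$. Choose $c$ with $\psi_i(c)=1$. Choose $c'$ so that $\psi_0(c')$ is the midpoint of $\Theta_i(\mathbf c)$ and $\Theta_i(\mathbf c')$. The stated inequalities follow from the definition of $V$. ∎

### D.3 Proof of Theorem 4.4

*Step 1: Necessity.* A factorization with $n$ variables has dimension at most $n$ in every period. Theorem 3.2(i), with $k$ large, gives $d\le n$. Proposition 4.1 gives $n\le\bar n(d)$.

*Step 2: The case $n=2d+1$, $d\ge2$.* Take the system of Theorem 4.3. In a factorization with $2d$ variables, the period-$T$ memory would be a continuous map $g:\mathcal H_T\to\mathbb R^{2d}$ that, together with the physical state, determines $U_T(h,\cdot)$. Theorem 4.3 excludes this. By Proposition 4.1, $n(\mathbf U)=2d+1$.

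*Step 3: The cases $d\le n\le2d$.* Let $T=n$. Let $\Theta$ apply the triod map to each of the first $n-d$ pairs of inputs and retain the other $2d-n$ consumptions. Its image is $Y^{n-d}\times[0,1]^{2d-n}$, which has dimension $d$. In earlier periods, the completed factors and any unpaired input form a record of dimension at most $d$. Lemma 3.1 gives $d(\mathbf U^\Theta)=d$.

Every $\mathcal H_t$ with $t\le T$ embeds in $\mathbb R^n$, so $n(\mathbf U^\Theta)\le n$ by Lemma 2.5. This settles $n=1$.

For $n\ge2$, map the symmetric convex body $P^{n-d}\times J^{2d-n}$ to inputs by applying $\xi\circ\alpha$ to each hexagon and the identity to each interval. By (3), antipodal boundary points give different values of $\Theta$. By Theorem A.4, every continuous summary into $\mathbb R^{n-1}$ identifies such a pair along any fixed path of physical states. Thus $n-1$ variables do not suffice. ∎

## Appendix E. Proofs for Section 5 (Dynamic Programming)

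### E.1 Proof of Corollary 5.1

*Step 1: The model.* Let $\mathcal S=\{1,\dots,N\}$, and let $\Theta$ be given by (1). Take the additive model with
$$V(h_T,c_T)=\cos\big(2\pi c_T-\pi\,\Theta_{s_T}(c_0,\dots,c_{4d})\big),$$
where $\pi$ is the usual constant. The range of $V(h_T,\cdot)$ is $[-1,1]$, so the model is admissible by Lemma 2.6(i). It is also $C^\infty$.

For $t\le4d+1$, all tests are determined by the current physical state and $\Theta(\mathbf c,\cdot)$. Conversely, they determine $\Theta(\mathbf c,\cdot)$, since $s_T$ can take any value. The canonical spaces in these periods are therefore those of Theorem 4.3. The space $\mathcal X_T$ embeds in $\mathcal S\times[0,1]$. Hence $d(\mathbf U)=d$.

*Step 2: An optimal policy.* Proposition 4.1 gives a factorization with $2d+1$ variables. Since consumption is unconstrained, [8, Theorems 5.4 and 5.5] give a Bellman selector on its states that is optimal at every history. This proves (i).

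*Step 3: The loss.* Consider any $2d$-variable policy. Along a fixed path of physical states, its memory in period $4d+1$ is a continuous function of past consumption. By (5), two histories have the same memory and differ by at least $1/(4N)$ in some coordinate $\Theta_i$.

Extend both histories by the same consumption and by $s_T=i$. Their memories remain equal, so the policy chooses the same $c_T$ at both. The two angles $\pi\Theta_i$ lie in $[0,\pi]$ and differ by at least $\pi/(4N)$. The angle $2\pi c_T$ is therefore at circular distance at least $\pi/(8N)$ from one of them. At that history, the policy obtains at most $\cos(\pi/(8N))$, while the optimal value is $1$. ∎
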